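# The Shadow Density Estimate Is Unbiased: The Exact Error of Reduced-Set Kernel PCA on Randomly Ordered Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the error of reduced set kernel PCA when the shadow density estimate reads its data in random order, as it does for any independent sample. On every dataset the estimate is exactly unbiased, and the covariance of its weights is dominated by the Laplacian of the neighborhood graph. For the Laplacian kernel, the mean squared error is bounded above and below by a local energy of the data, with absolute constants in every dimension. For the Gaussian kernel and any square integrable density on $\mathbb R^d$, the error has order $\ell^{-1-d/2}$ in the shadow parameter $\ell$, where the known bound is $\ell^{-1}$. The leading constant is identified, and the eigenvalues and eigenspaces satisfy central limit theorems. For bounded, compactly supported densities and $d\geq3$, this single pass has a strictly better rate than every reduced set of cluster centroids weighted by cluster size, including optimal $k$-means.

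## 1 Introduction

Kernel PCA (KPCA) on $n$ points is expensive both to train and to evaluate. Kingravi, Vela and Gray [14] reduce both costs by replacing the data with $m$ weighted centers. Their shadow density estimate (ShDE) takes the first remaining point as a center, transfers to it the mass of all remaining points within distance $\varepsilon=\sigma/\ell$, and repeats. Here $\sigma$ is the kernel bandwidth. Since no point moves farther than $\varepsilon$, the density, operator and spectral errors are $O(1/\ell)$ for the Gaussian kernel. In dimension $d$ this is $O(m^{-1/d})$, which for $d\geq3$ is weaker than the guarantee for uniform subsampling.

Existing work on reduced sets falls into three groups. The first bounds the error by a covering radius, as in [14]. Examples are the $k$-center method [4] and a recent analysis of greedy covers [15], both of which also refit the weights. The second builds randomized rules with error $m^{-1/2-1/d}$, the optimal order for a Lipschitz integrand [18]. Examples are stratification [10], nearest neighbor control variates [16], and determinantal designs [9, 22]. These require a partition of the space, signed weights, or a specially constructed sampling kernel. The third, which includes kernel thinning [7] and recombination [12], balances kernel features directly. For the Gaussian kernel in fixed dimension, that group reaches faster rates than those found here.

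All the bounds in [14] ignore the order of the data, although the data are assumed to be a random sample. This leaves a basic question: *what is the actual error of the ShDE when the order is random?* A bias might be expected, since dense regions produce centers first and these centers take mass from their surroundings. This paper shows that there is none.

**Approach.** The selection procedure is known elsewhere as leader clustering [11], as the Pivot or random greedy independent set algorithm [1], and as random sequential packing [19, 20]. Analyses of Pivot use the fact that all surviving points are equally likely to be selected next, and they count induced paths with two edges [1]; see [5] for a recent analysis. The same symmetry makes the vector of shadow weights a martingale, as in the splitting designs of survey sampling [6], and the same paths describe its covariance. The limit theory uses the locality argument of random packing [19]. The central limit theorems of [19, 20] concern unweighted centers, whose fluctuations have the larger order $m^{-1/2}$.

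**Contribution.** The algorithm is left unchanged. The paper proves **(1)** unbiasedness and an exact covariance formula for the weights on any graph; **(2)** error bounds for every dataset, with a dimension-free converse for the Laplacian kernel; **(3)** the exact asymptotic error and limit law of Gaussian reduced set KPCA; and **(4)** lower bounds showing that sorting the data loses the entire gain, and that moving the centers to centroids worsens the rate when $d\geq3$.

**Organization.** Section 2 fixes notation, and Section 3 studies the weights. Section 4 bounds the error on a fixed dataset, and Section 5 finds its limit for independent samples. Section 6 compares the ShDE with other reduced sets.

## 2 KPCA and Shadow Densities

This section recalls the objects of [14]. Let
$$k(x,y)=\exp(-|x-y|^\beta/\sigma^\beta),$$
with $\beta=2$ (Gaussian) or $\beta=1$ (Laplacian). Let $\mathcal H$ be its reproducing kernel Hilbert space and $k_x=k(x,\cdot)$. Write $B_r$ for the open ball of radius $r$ about the origin, and $\omega_d$ for the volume of $B_1$.

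Given $x_1,\dots,x_n\in\mathbb R^d$, let $G$ be the graph joining $i\ne j$ when $|x_i-x_j|<\varepsilon=\sigma/\ell$. Let $N[i]$ consist of $i$ and its neighbors.

> **Algorithm 1: Shadow selection in random order.**
> Order the indices uniformly at random. Set $R=\{1,\dots,n\}$ and $w=(1,\dots,1)$.
> While $R\neq\emptyset$:
> 1. Let $c$ be the first index in $R$, and let $S_c=N[c]\cap R$.
> 2. Set $w_c=|S_c|$, and set $w_y=0$ for the other $y\in S_c$.
> 3. Remove $S_c$ from $R$.

For independent, identically distributed data, omitting the shuffle does not change the joint law of the dataset and its reduced set.

The density error is the maximum mean discrepancy
$$\mathrm{MMD}=\Big\|\frac1n\sum_i(w_i-1)k_{x_i}\Big\|_{\mathcal H}.$$
KPCA and reduced set KPCA diagonalize, respectively,
$$K_n=\frac1n\sum_i k_{x_i}\otimes k_{x_i},\qquad \widetilde K=\frac1n\sum_i w_i\,k_{x_i}\otimes k_{x_i}.$$
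Let $\lambda_a,\tilde\lambda_a$ be their eigenvalues in decreasing order, and let $\Pi,\widetilde\Pi$ project onto their leading $D$ eigenvectors. Since $\langle k_x\otimes k_x,k_y\otimes k_y\rangle_{\rm HS}=k(x,y)^2$, the error $\|\widetilde K-K_n\|_{\rm HS}$ is the MMD for the kernel $k^2$ (see [8]).

## 3 The Shadow Weights

This section computes the first two moments of $w$. No geometry is used, so $G$ may be any graph.

Generate the order by independent exponential clocks $\tau_i$ of rate one, and process index $i$ at time $\tau_i$. Let $R_t$ be the remaining set at time $t$, and put $N_t[c]=N[c]\cap R_t$. By memorylessness, each $c\in R_t$ is selected at rate one, given the earlier selections. Thus, if the centers $c_j$ are selected at times $t_j$, then for nonnegative $g$,
$$\mathbb E\sum_j g(t_j,R_{t_j-},c_j)=\mathbb E\int_0^\infty\sum_{c\in R_t}g(t,R_t,c)\,dt.\tag{1}$$

Let $e_u$ be the coordinate vectors and $L_{uv}=(e_u-e_v)(e_u-e_v)^T$. The graph Laplacian $L$ is the sum of $L_{uv}$ over the edges.

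**Theorem 3.1 (Mean and Covariance).** *For every graph, $\mathbb Ew_i=1$ for all $i$, and*
$$\operatorname{Cov}(w)=L-\sum_{\substack{u<v\\ \text{nonadjacent}}}q_{uv}L_{uv},\qquad q_{uv}=\sum_{c\in N[u]\cap N[v]}\int_0^\infty\mathbb P(u,v,c\in R_t)\,dt.\tag{2}$$
*For any vectors $F_1,\dots,F_n$ in a Hilbert space,*
$$\mathbb E\Big\|\sum_i(w_i-1)F_i\Big\|^2=\mathbb E\int_0^\infty\sum_{c\in R_t}\Big\|\sum_{y\in N_t[c]}(F_c-F_y)\Big\|^2dt\ \le\sum_{\text{edges }uv}\|F_u-F_v\|^2.\tag{3}$$

*Proof.* Selecting $c$ from $R$ changes the weight vector by
$$\Delta(R,c)=\sum_{y\in N[c]\cap R}(e_c-e_y).$$
Every edge inside $R$ appears twice in $\sum_{c\in R}\Delta(R,c)$, with opposite signs, so this sum vanishes. The next center is uniform on $R$. Hence the weight vector is a martingale with at most $n$ steps, and $\mathbb Ew_i=1$. Orthogonality of the increments and (1) give the equality in (3).

If $u,v$ are adjacent, they cannot both be centers. Then $w_uw_v=0$, so $\operatorname{Cov}(w_u,w_v)=-1$.

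If $u\neq v$ are nonadjacent, the product $\Delta(R,c)_u\Delta(R,c)_v$ equals one when $u,v\in R$ and $c$ is a common neighbor. Otherwise it is zero. Orthogonality and (1) therefore give $\operatorname{Cov}(w_u,w_v)=q_{uv}$.

The two sides of (2) now agree off the diagonal. Both have zero row sums, because $\sum_iw_i=n$, so they are equal. The inequality in (3) follows from $q_{uv}\ge0$. ∎

In particular $\operatorname{Cov}(w)\preceq L$, with equality exactly when $G$ is a disjoint union of cliques. On a fixed dataset, the weights of points at distance $2\varepsilon$ or more are exactly uncorrelated, although one selection can influence others arbitrarily far away. As an example, a path on three vertices has the equally likely outcomes $(2,0,1)$, $(0,3,0)$ and $(1,0,2)$, and $q_{13}=1/3$.

The next lemma shows that late selections contribute little. It uses the familiar sparsity of the remaining graph (compare [2]).

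**Lemma 3.2.** *If $\|F_u-F_v\|\le h$ on every edge, then for $t>0$,*
$$\mathbb E\sum_{j:\,t_j>t}\Big\|\sum_{y\in S_{c_j}}(F_{c_j}-F_y)\Big\|^2\le\frac{nh^2}{2t}.$$

*Proof.* Let $e(R_t)$ be the number of edges inside $R_t$. Applying (3) to the process restarted at time $t$ bounds the left side by $h^2\,\mathbb Ee(R_t)$. The shadows partition the data and $e(R_s)$ is nonincreasing, so (1) gives
$$n=\mathbb E\int_0^\infty\sum_{c\in R_s}|N_s[c]|\,ds\ge2t\,\mathbb Ee(R_t).\qquad∎$$

## 4 Analysis of Approximation Error

This section bounds the error on an arbitrary fixed dataset. Define the local energy
$$\mathcal E(r)=\frac1{n^2}\sum_{(i,j):\,|x_i-x_j|<r}\big(1-k(x_i,x_j)\big).$$
Let $\theta$ be the fraction of the $n^2$ ordered pairs that are adjacent in $G$. Then $\mathcal E(\varepsilon)\le\theta(1-e^{-\ell^{-\beta}})$.

**Theorem 4.1 (Error Bounds).** *The ShDE is an unbiased estimate of $n^{-1}\sum_i k_{x_i}$, and $\mathbb E\widetilde K=K_n$. Moreover,*
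$$\mathbb E\,\mathrm{MMD}^2\le\mathcal E(\varepsilon),\qquad \mathbb E\sum_a(\tilde\lambda_a-\lambda_a)^2\le\mathbb E\|\widetilde K-K_n\|_{\rm HS}^2\le2\mathcal E(\varepsilon).$$
*If $\lambda_D>\lambda_{D+1}$, then*
$$\mathbb E\|\widetilde\Pi-\Pi\|_{\rm HS}^2\le\frac{8\,\mathcal E(\varepsilon)}{(\lambda_D-\lambda_{D+1})^2}.$$
*If every point has at most $\theta_*n$ neighbors and $q\ge2$, then $\mathrm{MMD}\le eq\sqrt{2\theta_*\ell^{-\beta}}$ with probability at least $1-e^{-q}$.*

*Proof.* Apply Theorem 3.1 to $F_i=k_{x_i}/n$ and to $F_i=k_{x_i}\otimes k_{x_i}/n$, using $1-k^2\le2(1-k)$. The eigenvalue bound is the Hoffman–Wielandt inequality.

For the projections, the standard curvature argument [23] gives
$$\tfrac12(\lambda_D-\lambda_{D+1})\|\Pi-\widetilde\Pi\|_{\rm HS}^2\le\langle K_n,\Pi-\widetilde\Pi\rangle\le\langle K_n-\widetilde K,\Pi-\widetilde\Pi\rangle.$$
The first inequality holds because $\operatorname{tr}\Pi(I-\widetilde\Pi)=\operatorname{tr}(I-\Pi)\widetilde\Pi=\frac12\|\Pi-\widetilde\Pi\|_{\rm HS}^2$. The second holds because $\widetilde\Pi$ maximizes $\langle\widetilde K,\cdot\rangle$ over projections of rank $D$. Cauchy–Schwarz gives the stated bound.

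Finally, the squared norms of the increments of $n^{-1}\sum_i(w_i-1)k_{x_i}$ sum to at most
$$2\ell^{-\beta}n^{-2}\sum_j(|S_{c_j}|-1)^2\le2\theta_*\ell^{-\beta}.$$
For $q\ge2$, the $L^q$ norm of a Hilbert space valued martingale is at most $q-1$ times that of its square function [3]. Markov's inequality completes the proof. ∎

The bound in [14] is $\mathrm{MMD}^2\le2(1-e^{-\ell^{-\beta}})$, so in expectation Theorem 4.1 multiplies it by $\theta/2$. Suppose the data come from a distribution giving mass $O(r^s)$ to balls of radius $r$, as a bounded density on a compact $s$-dimensional manifold does. Then $\mathbb E\,\mathrm{MMD}^2=O(\ell^{-\beta-s})$, whatever the ambient dimension.

For the Laplacian kernel, the local energy also bounds the error from below.

**Theorem 4.2 (Two-Sided Bound).** *Let $\beta=1$ and $\ell\ge1$. For every dataset in every dimension,*
$$\tfrac1{16}\,\mathcal E(2\varepsilon/3)\le\mathbb E\,\mathrm{MMD}^2\le\mathcal E(\varepsilon).$$

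*Proof.* Rescale so that $\sigma=1$, and write $r_{uv}=|x_u-x_v|$. The Laplacian kernel is a mixture of Gaussians: $e^{-r}=\int_0^\infty e^{-sr^2}\nu(ds)$ for a probability measure $\nu$. The squared norm of a combination of kernel functions is linear in the kernel. In the space of each Gaussian, bound the norm below by the inner product with the unit kernel function at $x_c$. For $S\subset N[c]$ this gives
$$\Big\|\sum_{y\in S}(k_{x_c}-k_{x_y})\Big\|^2\ge\int\Big(\sum_{y\in S}(1-e^{-sr_{cy}^2})\Big)^2\nu(ds)\ge\sum_{y,z\in S}h\big(\min(r_{cy},r_{cz})\big),$$
where
$$h(r)=\int(1-e^{-sr^2})^2\nu(ds)=1-2e^{-r}+e^{-\sqrt2r}.$$
The function $h$ is concave, with $h(0)=0$ and $h(1)>1/2$. Thus $h(r)\ge r/2$ on $[0,1]$, and (3) yields
$$n^2\,\mathbb E\,\mathrm{MMD}^2\ge\frac12\,\mathbb E\int_0^\infty A_t\,dt,\qquad A_t=\sum_{c\in R_t}\ \sum_{y,z\in N_t[c]}\min(r_{cy},r_{cz}).\tag{4}$$

Each edge $uv$ leaves the remaining graph exactly once. While present, it leaves at rate $|N_t[u]\cup N_t[v]|$. By (1),
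$$1\le\mathbb E\int_0^\infty\mathbf 1\{u,v\in R_t\}\big(|N_t[u]|+|N_t[v]|\big)\,dt.$$
Multiply by $r_{uv}\ge1-e^{-r_{uv}}$ and sum over the edges shorter than $2\varepsilon/3$ to obtain
$$\frac{n^2}{2}\mathcal E(2\varepsilon/3)\le\mathbb E\int_0^\infty\sum_{\substack{(u,v)\in R_t^2\\ r_{uv}<2\varepsilon/3}}\ \sum_{z\in N_t[u]}r_{uv}\,dt.\tag{5}$$

Consider a triple $(u,v,z)$ in (5). If $r_{uz}\ge r_{uv}/2$, then $r_{uv}$ is at most twice the term $(u,v,z)$ of $A_t$. Otherwise $r_{uv}/2<r_{vz}<\varepsilon$. In that case $z\in N_t[v]$, and $r_{uv}$ is at most twice the term $(v,u,z)$. Each term is used at most twice, so the integrand in (5) is at most $4A_t$. Combining this with (4) proves the lower bound. The upper bound is Theorem 4.1. ∎

## 5 The Limiting Error

This section finds the exact error for smooth features. Throughout, $X_1,\dots,X_n$ are independent with density $p\in L^2(\mathbb R^d)$, the bandwidth is fixed, and
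$$\varepsilon\to0,\qquad b:=n\varepsilon^d\to\infty.\tag{6}$$
The second condition says that a typical point has many neighbors. No smoothness or lower bound is imposed on $p$.

The limit involves one constant. Take a Poisson process of intensity $\alpha$ on $\mathbb R^d\times[0,\infty)$, with coordinates position and time. Accept a point if no earlier accepted point lies at distance less than one.

To see that this rule is well defined, call a sequence of points a *chain* if its times decrease and consecutive positions are less than one apart. Whether a point is accepted depends only on the chains starting from it. The expected number of chains of $J$ points starting in $B_2\times[0,T]$ is at most
$$2^d(\alpha\omega_dT)^J/J!,\tag{7}$$
which tends to zero as $J\to\infty$. Almost surely, therefore, every decision involves only finitely many points, as in [19].

For $\alpha=1$, let $U_s$ be the set of positions at distance at least one from all points accepted before time $s$. Define
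$$Y_s=\mathbf 1\{0\in U_s\}\int_{B_1\cap U_s}y\,dy,\qquad \gamma_d=\frac1d\int_0^\infty\mathbb E|Y_s|^2\,ds.$$

**Theorem 5.1 (Central Limit Theorem).** *The constant satisfies $0<\gamma_d\le\omega_d/(2d+4)$. Let $F$ be a continuously differentiable map from $\mathbb R^d$ to a separable Hilbert space, with bounded derivative. Then*
$$Z_n(F)=\frac{1}{n\varepsilon^{1+d/2}}\sum_i(w_i-1)F(X_i)$$
*converges in distribution to a centered Gaussian vector $Z$ with*
$$\operatorname{Var}\langle Z,g\rangle=\gamma_d\int|\nabla\langle F(x),g\rangle|^2p(x)^2\,dx.$$
*Also, $\mathbb E\|Z_n(F)\|^2\to\gamma_d\int\|F'(x)\|_{\rm HS}^2\,p(x)^2dx$.*

The proof begins with a real function $f\in C^1$ satisfying $|\nabla f|\le1$. For a center $i$, put
$$\xi_i=\frac1{b\varepsilon}\sum_{y\in S_i}\big(f(X_i)-f(X_y)\big),$$
and put $\xi_i=0$ for the other indices. Then $Z_n(f)=\varepsilon^{d/2}\sum_i\xi_i$.

**Lemma 5.2.** *Fix $T>0$. Let $\xi=-p(X)\,\nabla f(X)\cdot Y_{p(X)S}$, where $X\sim p$, the variable $S$ is uniform on $[0,T]$, and $X$, $S$ and the Poisson process are independent. Given $\tau_1\le T/b$, the variable $\xi_1$ converges in law to $\xi$. Given $\tau_1,\tau_2\le T/b$, the pair $(\xi_1,\xi_2)$ converges in law to two independent copies of $\xi$.*

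*Proof.* The argument is given for the pair; the other case is identical. Condition further on $X_a=x_a$ and $b\tau_a=s_a$ for $a=1,2$. The conditional density of $b\tau_a$ tends uniformly to $1/T$. By dominated convergence, it suffices to treat fixed times $s_a$ and distinct Lebesgue points $x_a$ of $p$ with $p(x_a)>0$.

Call an index $i\ge3$ *early* if $\tau_i\le T/b$. The rescaled early points $((X_i-x_a)/\varepsilon,\,b\tau_i)$ have intensity
$$(1-2/n)\,p(x_a+\varepsilon y)\,e^{-s/b}.$$
This tends to $p(x_a)$ in $L^1$ on the window $B_{J+1}\times[0,T]$. Each index falls in one of the two windows with probability $O(1/n)$. For large $n$ the windows are disjoint in the original coordinates, and neither contains the other conditioned point. By Poisson approximation, the two configurations converge jointly in total variation to independent Poisson processes of intensities $p(x_1)$ and $p(x_2)$.

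Let $U^a$ be the set of $y$ for which $x_a+\varepsilon y$ is at distance at least $\varepsilon$ from every center selected before $\tau_a$. A chain of at most $J$ points starting in $B_2$ stays in $B_{J+1}$. If the window contains no such chain of exactly $J$ points, it therefore determines $U^a\cap B_1$, by the same rule as in the Poisson model. Let $n\to\infty$ and then $J\to\infty$, using (7). The vectors
$$Y^a=\mathbf 1\{0\in U^a\}\int_{B_1\cap U^a}y\,dy$$
converge jointly to independent vectors. By a change of time scale, their limiting laws are those of $Y_{p(x_a)s_a}$.

Index $a$ is a center exactly when $0\in U^a$. Its shadow then consists of the data in $x_a+\varepsilon(B_1\cap U^a)$. Condition on the set of early indices and on their positions and clocks, which determine $U^a$. There are $O_P(1)$ early points in the shadow, and each contributes at most $1/b$ to $|\xi_a|$.

The other $n(1-o_P(1))$ points are conditionally independent with density $p$. Their contribution to $\xi_a$ has conditional variance $O(n\varepsilon^d/b^2)=O(1/b)$ and conditional mean
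$$(1-o_P(1))\,\mathbf 1\{0\in U^a\}\int_{B_1\cap U^a}\frac{f(x_a)-f(x_a+\varepsilon y)}{\varepsilon}\,p(x_a+\varepsilon y)\,dy.$$
The integrand tends to $-p(x_a)\nabla f(x_a)\cdot y$ in $L^1(B_1)$. Hence $\xi_a=-p(x_a)\nabla f(x_a)\cdot Y^a+o_P(1)$. ∎

*Proof of Theorem 5.1.* Reveal the data first, and then the centers in order. By the proof of Theorem 3.1, the terms $\varepsilon^{d/2}\xi_{c_j}$, padded with zeros, are martingale differences. Their sum is $Z_n(f)$, and their sum of squares is $V=\varepsilon^d\sum_i\xi_i^2$. By (3) and Cauchy–Schwarz,
$$\mathbb EV=\mathbb EZ_n(f)^2\le\frac12\int_{B_1}\int p(x)p(x+\varepsilon y)\,dx\,dy\le\frac{\omega_d}2\|p\|_2^2.\tag{8}$$

*Truncated sum of squares.* Let
$$V_{T,M}=\varepsilon^d\sum_i\mathbf 1\{\tau_i\le T/b\}\min(\xi_i^2,M^2),\qquad v_{T,M}=T\,\mathbb E\min(\xi^2,M^2).$$
Since $b\,\mathbb P(\tau_1\le T/b)\to T$, Lemma 5.2 and exchangeability give $\mathbb EV_{T,M}\to v_{T,M}$. They also give $\mathbb EV_{T,M}^2\to v_{T,M}^2$, because the diagonal terms contribute at most $\varepsilon^dTM^4$. Thus $V_{T,M}\to v_{T,M}$ in $L^2$.

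Rotation invariance gives $\mathbb E(u\cdot Y_s)^2=|u|^2\,\mathbb E|Y_s|^2/d$. As $T,M\to\infty$, monotone convergence shows that $v_{T,M}$ increases to
$$v=\int p(x)^3\int_0^\infty\mathbb E\big(\nabla f(x)\cdot Y_{p(x)s}\big)^2ds\,dx=\gamma_d\int|\nabla f|^2p^2.$$
This limit is finite by (8).

*Removing the truncation.* Lemma 3.2, with $h=\varepsilon^{-d/2}/n$ and $t=T/b$, gives
$$\mathbb E\,\varepsilon^d\sum_i\xi_i^2\,\mathbf 1\{\tau_i>T/b\}\le\frac1{2T}.\tag{9}$$
Put $\Lambda_i=|N[i]|/b$, so that $|\xi_i|\le w_i/b\le\Lambda_i$. Given the data, unbiasedness implies $\mathbb Ew_i^2\le|N[i]|\,\mathbb Ew_i=b\Lambda_i$. Hence
$$\mathbb E\,\varepsilon^d\sum_i\xi_i^2\,\mathbf 1\{|\xi_i|>M\}\le\mathbb E\big[\Lambda_1\mathbf 1\{\Lambda_1>M\}\big].\tag{10}$$
Chebyshev's inequality at Lebesgue points shows that $\Lambda_1\to\omega_dp(X_1)$ in probability. Continuity of translation in $L^2$ gives $\mathbb E\Lambda_1\to\omega_d\|p\|_2^2$, which is the mean of the limit. The convergence therefore holds in $L^1$, and the right side of (10) vanishes as $n\to\infty$ and then $M\to\infty$. Together with (9), this proves that $V\to v$ in $L^1$. In particular, $\mathbb EZ_n(f)^2\to v$.

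*Normality.* The expectation of $\max_i\varepsilon^d\xi_i^2$ is at most $\varepsilon^dM^2$ plus the right side of (10), so it tends to zero. By McLeish's theorem [17], a martingale difference array whose largest term tends to zero in $L^2$, and whose sum of squares tends in probability to a constant $v$, has sums converging to $N(0,v)$. This settles the real case. The Cramér–Wold device settles every finite-dimensional case.

*Infinite dimensions.* Let $Q_r$ project away from the first $r$ vectors of an orthonormal basis. By (3),
$$\mathbb E\|Z_n(Q_rF)\|^2\le\frac12\int_{B_1}\int\frac{\|Q_r(F(x+\varepsilon y)-F(x))\|^2}{\varepsilon^2}\,p(x)p(x+\varepsilon y)\,dx\,dy.$$
The difference quotient is bounded. Continuity of translation and dominated convergence show that the right side tends to
$$\frac{\omega_d}{2(d+2)}\int\|Q_rF'(x)\|_{\rm HS}^2\,p(x)^2dx.$$
This vanishes as $r\to\infty$, which extends both convergence statements to $F$. The case $r=0$ gives the upper bound on $\gamma_d$.

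*Positivity.* Fix $s>0$. With positive probability, $B_3\times[0,s]$ contains exactly one Poisson point, at a position $z$ with $1<|z|<2$. This point is accepted, $0\in U_s$, and $B_1\setminus U_s=B_1\cap(z+B_1)$. This nonempty open set lies in the half-space $y\cdot z>0$. Thus $Y_s\cdot z<0$, and so $\gamma_d>0$. ∎

The theorem applies to each output of reduced set KPCA. Let $K=\mathbb E[k_X\otimes k_X]$ be the population operator.

**Theorem 5.3 (Exact KPCA Error).** *For the Gaussian kernel, under (6),*
$$\mathbb E\,\mathrm{MMD}^2\sim\frac{2d\gamma_d\,\sigma^d\|p\|_2^2}{\ell^{\,d+2}},\qquad\mathbb E\|\widetilde K-K_n\|_{\rm HS}^2\sim\frac{4d\gamma_d\,\sigma^d\|p\|_2^2}{\ell^{\,d+2}}.$$
*If the $a$-th eigenvalue of $K$ is simple, with unit eigenfunction $\phi_a\in\mathcal H$, then*
$$\frac{\tilde\lambda_a-\lambda_a}{\varepsilon^{1+d/2}}\ \Longrightarrow\ N\Big(0,\ \gamma_d\int|\nabla(\phi_a^2)|^2p^2\Big),$$
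*and the variance is positive. If $K$ has a gap after its $D$-th eigenvalue, then $\varepsilon^{-1-d/2}(\widetilde\Pi-\Pi)$ has a nonzero centered Gaussian limit.*

*Proof.* Apply Theorem 5.1 to $F(x)=k_x$ and to $F(x)=k_x\otimes k_x$. Differentiating $k$ and $k^2$ shows that $\|F'(x)\|_{\rm HS}^2$ equals $2d/\sigma^2$ and $4d/\sigma^2$, respectively.

Both $K_n$ and $\widetilde K$ converge to $K$ in probability. An isolated simple eigenvalue and an isolated spectral projection are continuously differentiable functions of the operator [13]. Each difference is therefore the derivative at $K$ applied to $E=\widetilde K-K_n$, plus $o_P(\|E\|_{\rm HS})$.

For the eigenvalue, the derivative is $\langle\phi_a,E\phi_a\rangle$. For the projection, its $(D,D+1)$ entry is $\langle\phi_D,E\phi_{D+1}\rangle$ divided by the gap. The corresponding test functions in Theorem 5.1 are $\phi_a^2$ and $\phi_D\phi_{D+1}$. Each is real analytic, is not identically zero, and vanishes at infinity. Its gradient is thus nonzero almost everywhere, so the variances are positive. ∎

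## 6 Comparison with Other Reduced Sets

This section compares methods at equal size. Assume in addition that $p$ is bounded and supported in a closed ball $\Omega$. The shadow centers are $\varepsilon$-separated, so their number is at most $m=C\varepsilon^{-d}$, where $C$ depends on $\Omega$. Condition (6) gives $m=o(n)$.

A *centroid reduced set* partitions the data into at most $m$ groups and replaces each group by its mean, weighted by its size. The $k$-means reduced set of the density-weighted Nyström method [24] is an example.

**Theorem 6.1 (Centroids and Sorted Data).** *Let $k$ be Gaussian and $0<\delta<1$. There is $c_0>0$ such that, for large $n$, each of the following holds with probability at least $1-\delta$.*

1. *Every centroid reduced set has $\mathrm{MMD}\ge c_0m^{-2/d}$.*
2. *The ShDE run on data sorted by the first coordinate has $\mathrm{MMD}\ge c_0m^{-1/d}$.*

*The same statements hold for the Hilbert–Schmidt error.*

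*Proof.* Let $c(i)$ be the center assigned to $X_i$. For every $f\in\mathcal H$,
$$\|f\|_{\mathcal H}\,\mathrm{MMD}\ge\frac1n\sum_i\big(f(X_i)-f(c(i))\big).\tag{11}$$
The space $\mathcal H$ contains every polynomial multiple of $e^{-|x|^2/\sigma^2}$ [21]. Truncating the series of $e^{|x|^2/\sigma^2}$ shows that such functions approximate any polynomial in $C^2(\Omega)$.

Both parts use the following count. If at least $n/2$ points are split into at most $m\le n/8$ groups, then at least $n^2/(4m)-n\ge n^2/(8m)$ ordered pairs of distinct points share a group. For a fixed set $A$, Markov's inequality gives
$$\mathbb P\Big(\#\{(i,j):i\ne j,\ X_i-X_j\in A\}\ge\frac{n^2}{8m}\Big)\le8m\|p\|_\infty\operatorname{vol}(A).\tag{12}$$

For part 1, take $A=B_{2r}$, with $r$ a small enough multiple of $m^{-1/d}$ that (12) is at most $\delta$. Outside this event, every partition leaves more than half of the points at distance at least $r$ from their centroids. Fix $f\in\mathcal H$ with Hessian at least $2I$ on $\Omega$. The linear Taylor terms about each centroid cancel within its group. The right side of (11) is therefore at least $n^{-1}\sum_i|X_i-c(i)|^2\ge r^2/2$.

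For part 2, each center has the smallest first coordinate in its shadow. Take $A=\{z\in B_{2\varepsilon}:|z_1|<\eta\varepsilon\}$. Its volume is $O(\eta\varepsilon^d)$, so a small fixed $\eta$ makes (12) at most $\delta$. Outside this event, more than half of the points exceed their centers by at least $\eta\varepsilon$ in the first coordinate. Fix $f\in\mathcal H$ with $|\nabla f-e_1|\le\eta/4$ on $\Omega$. The right side of (11) is then at least $\eta\varepsilon/2-\eta\varepsilon/4$.

The kernel $k^2$ is also Gaussian, which gives the last assertion. ∎

**Table 1.** Order of the density and operator errors for the Gaussian kernel.

| Reduced set | Error | Source |
|---|---|---|
| ShDE, sorted data | $m^{-1/d}$ | [14] and Theorem 6.1 |
| Centroids of any partition | at least $m^{-2/d}$ | Theorem 6.1 |
| Uniform subsample | $m^{-1/2}$ | classical |
| ShDE, random order | $m^{-1/2-1/d}$ | Theorem 5.3 |

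**Comparison with centroids.** Replacing each shadow center by the mean of its shadow lowers the quantization error. For $d\ge3$, it nevertheless worsens the rate of the density and operator errors. Averaging contracts every group, and these contractions add up, while the errors of the random centers cancel.

**Comparison with sampling error.** By Theorem 4.1, $\mathbb E[\widetilde K\mid X_1,\dots,X_n]=K_n$. Hence
$$\mathbb E\|\widetilde K-K\|_{\rm HS}^2=\mathbb E\|\widetilde K-K_n\|_{\rm HS}^2+\frac{1-\|K\|_{\rm HS}^2}{n}.\tag{13}$$
For the Gaussian kernel under (6), the first term is negligible relative to the second exactly when $n\varepsilon^{d+2}\to0$. This means $m\gg n^{d/(d+2)}$, which permits sublinear size in every dimension. The worst-case bound would require $\varepsilon^{-d}\gg n^{d/2}$, and so certifies no compression for $d\geq2$.

**Comparison with optimal quadrature.** For the Laplacian kernel, $\mathbb E\,\mathcal E(r)$ has order $r^{d+1}$. Theorem 4.2 then gives root mean squared MMD of order $m^{-(d+1)/(2d)}$. By the analogue of (13), the same order holds against the population once $n\ge m^{1+1/d}$. Here $\mathcal H$ is the Sobolev space of order $(d+1)/2$. For the uniform distribution on a cube, no choice of $m$ centers and real weights achieves a smaller order [18]. In that setting the unmodified ShDE is rate optimal.

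## 7 Conclusion

This paper showed that the shadow density estimate in random order (1) is unbiased on every dataset, with weight covariance dominated by the graph Laplacian, and (2) has Gaussian KPCA error of exact order $\ell^{-1-d/2}$, with a normal limit. The earlier order $\ell^{-1}$ is attained on sorted data. A single shuffle is enough to obtain the faster rate, which improves on uniform subsampling in every dimension and on centroid reduced sets from dimension three onward.
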